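\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\PB}{\tilde{\mathbb{P}}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bootto}{\overset{P}{\underset{W}{\leadsto}}}

\title{An Elementary Proof of Valid Inference for Data-Adaptive Parameters Defined by Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stijven and Gilbert (2025) evaluate an estimated surrogate index with the same trials that were used to estimate it. Their main theorem justifies this by establishing asymptotic normality and bootstrap consistency for a data-adaptive parameter defined by an estimating equation. Its proof relies on three bootstrap limit theorems for empirical processes.

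We give a short proof that uses no bootstrap theory. A weighted sum is an integral of unweighted sums over the level sets of the weights, and each level set selects an ordinary i.i.d.\ sample. One argument then covers the original estimator, the multiplier bootstrap, and the multinomial bootstrap.

The proof needs slightly weaker conditions than the original. For the meta-analytic plug-in estimator, it removes three of the six sufficient conditions.
\end{abstract}

\section{Introduction}

A surrogate index summarizes a complex surrogate endpoint in a single number. In practice the index is an estimate $g_N$, so its quality as a surrogate is a parameter that depends on the data. Hubbard et al.\ (2016, Theorem 3) showed that inference about such a data-adaptive parameter is possible once a suitable linear expansion is available. Stijven and Gilbert (2025, Theorem D.1) derived the expansion for parameters defined by estimating equations and added a bootstrap result. This is the main theorem of their paper, and their confidence intervals for trial-level surrogacy rest on it.

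Their proof extends that of Kosorok (2008, Theorem 10.16). It treats consistency and linearization twice, once for the estimator and once for its bootstrap version, and it uses three auxiliary lemmas. Most of its depth lies in three quoted results: the bootstrap Glivenko--Cantelli theorem and the unconditional and conditional bootstrap Donsker theorems (Kosorok, 2008, Corollary 10.14, p.~198, and Theorem 2.6). These belong to the theory of Gin\'e and Zinn (1990) and Pr\ae stgaard and Wellner (1993), whose standard development involves symmetrization, multiplier inequalities, the Hoffmann-J\o rgensen inequality, and, for multinomial weights, Poissonization.

Related results are available in neighboring settings. Portier (2015) linearizes unweighted Z-estimators uniformly over a functional index, under conditions that are uniform in that index. Wellner and Zhan (1996), Cheng and Huang (2010), Tang and Westling (2024), and Lin and Han (2026) prove bootstrap consistency for targets that do not depend on the data.

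In this paper, we prove the theorem of Stijven and Gilbert directly from the Glivenko--Cantelli and Donsker properties that it assumes. There are two simplifications:
\begin{enumerate}
\item A single elementary lemma, proved here in full, replaces the process-level bootstrap theory. It states that a negligible empirical process stays negligible after reweighting. The same lemma gives consistency and linearization, for both bootstrap schemes. What remains is the Lindeberg--Feller theorem in $\R^p$.
\item The estimating equation is analyzed only once, with general weights. Unit weights give the original estimator.
\end{enumerate}
The lemma is known in substance and is closest to Han and Wellner (2019); see Remark \ref{rem:credit}. Our contribution is the short route to the theorem.

Section \ref{sec:theorem} states the theorem, and Section \ref{sec:lemma} presents the lemma. Section \ref{sec:application} treats the meta-analytic plug-in estimator, and Section \ref{sec:discussion} concludes. All proofs are in Appendix \ref{app:proofs}.

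\section{Inference for Data-Adaptive Parameters}\label{sec:theorem}

\subsection{Setting and Notation}

Let $O_1, O_2, \dots$ be i.i.d.\ with distribution $P_0$, and put
\[
\PN := \frac1N\sum_{i=1}^N \delta_{O_i}, \qquad \GN := N^{1/2}(\PN - P_0), \qquad \PB := \frac1N\sum_{i=1}^N W_i\,\delta_{O_i}.
\]
The weights $W_1,\dots,W_N$ are independent of the data, have average $\bar W$, and follow one of two schemes:
\begin{itemize}
\item \textit{Multiplier bootstrap.} The weights are i.i.d.\ from a fixed distribution with mean $\mu \in (0,\infty)$, variance $\tau^2 \in (0,\infty)$, and $\int_0^\infty P(|W_1|>t)^{1/2}\,dt < \infty$. They may be negative.
\item \textit{Multinomial bootstrap.} The weights are the counts in $N$ independent uniform draws from $[N] := \{1,\dots,N\}$. In this case we set $\mu = \tau = 1$.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean norm and $\|Q\|_{\F} := \sup_{f\in\F}\|Qf\|$ for a class $\F$ of integrable $\R^p$-valued functions. As usual, the observations and the weights are coordinates of a product space, $o_P$ and $O_P$ refer to their joint outer probability, and $X^*$ is the minimal measurable majorant of a real-valued map $X$. A class is strong Glivenko--Cantelli if $\|\PN-P_0\|_{\F}^* \to 0$ almost surely. The Donsker property is understood coordinatewise.

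Let $E_W$ be expectation over the weights only, and let $\operatorname{BL}_1$ be the set of $1$-Lipschitz functions $h:\R^p\to[-1,1]$. Conditional weak convergence, $T_N \bootto T$, means that
\begin{equation}\label{eq:def}
\sup_{h\in \operatorname{BL}_1}|E_W h(T_N) - Eh(T)| = o_P(1)
\quad\text{and}\quad
E_W h(T_N)^* - E_W h(T_N)_* = o_P(1) \text{ for each } h \in \operatorname{BL}_1,
\end{equation}
where $X_* := -(-X)^*$.

\subsection{The Main Theorem}

Let $\Theta\subset\R^p$ be open and let $\G$ be a subset of a metric space $(\mathbb{D},d)$. For $(\theta,g)\in\Theta\times\G$, let $\phi^g_\theta$ be an $\R^p$-valued estimating function with mean $\Phi^g(\theta) := P_0\phi^g_\theta$, and let $\theta_0^g\in\Theta$ satisfy $\Phi^g(\theta^g_0)=0$. The target is $\theta_0^{g_N}$, where $g_N$ is computed from the data.

\begin{theorem}[Stijven and Gilbert, 2025]\label{thm:main}
Suppose that $g_N\in\G$ with probability tending to one and that $d(g_N,g^*)=o_P(1)$ for some $g^*\in\G$. Write $\theta_0 := \theta_0^{g^*}$ and $\phi_0 := \phi^{g^*}_{\theta_0}$, and assume the following.
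\begin{enumerate}
\item[(i)] Every sequence $\theta_k \in \Theta$ with $\Phi^{g^*}(\theta_k)\to0$ converges to $\theta_0$.
\item[(ii)] The class $\{\phi^g_\theta : \theta\in\Theta,\ g\in\G\}$ is strong $P_0$-Glivenko--Cantelli.
\item[(iii)] The class $\{\phi^g_\theta : \|\theta-\theta_0\|<\delta_1,\ g\in\G\}$ is $P_0$-Donsker for some $\delta_1>0$, and $P_0\|\phi^g_\theta-\phi_0\|^2\to0$ as $(\theta,g)\to(\theta_0,g^*)$.
\item[(iv)] $P_0\|\phi_0\|^2<\infty$. For some $\delta_2>0$, every $\Phi^g$ is differentiable on $\{\|\theta-\theta_0\|<\delta_2\}$. The derivative $(\theta,g)\mapsto\dot\Phi^g(\theta)$ is continuous at $(\theta_0,g^*)$, and $A := \dot\Phi^{g^*}(\theta_0)$ is invertible.
\item[(v)] The estimators $\hat\theta_N,\tilde\theta_N\in\Theta$ satisfy $\PN\phi^{g_N}_{\hat\theta_N}=o_P(N^{-1/2})$ and $\PB\phi^{g_N}_{\tilde\theta_N}=o_P(N^{-1/2})$.
\item[(vi)] $\sup_{\theta\in\Theta}\|\Phi^g(\theta)-\Phi^{g^*}(\theta)\|\to0$ as $g\to g^*$ in $\G$.
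\end{enumerate}
Then, with $\psi := -A^{-1}\phi_0$,
\begin{equation}\label{eq:expansions}
\begin{split}
N^{1/2}(\hat\theta_N-\theta_0^{g_N}) &= N^{-1/2}\sum_{i=1}^N\psi(O_i)+o_P(1),\\
N^{1/2}(\tilde\theta_N-\theta_0^{g_N}) &= N^{-1/2}\sum_{i=1}^N\frac{W_i}{\mu}\,\psi(O_i)+o_P(1).
\end{split}
\end{equation}
Moreover, with $Z\sim\mathcal N(0,\Omega)$ and $\Omega := P_0\psi\psi^\top = A^{-1}(P_0\phi_0\phi_0^\top)(A^{-1})^\top$,
\begin{equation}\label{eq:limits}
N^{1/2}(\hat\theta_N-\theta_0^{g_N})\overset{d}{\to}Z
\qquad\text{and}\qquad
N^{1/2}(\tilde\theta_N-\hat\theta_N)\bootto\frac{\tau}{\mu}\,Z.
\end{equation}
In particular, the two limits agree for the multinomial bootstrap and for all multipliers with $\mu=\tau$.
\end{theorem}

\begin{remark}[comparison of conditions]
Conditions (ii)--(v) are those of the original statement. Conditions (i) and (vi) are weaker: the original imposes (i) at every $g\in\G$ and asks that $g\mapsto\Phi^g(\theta)$ be Lipschitz on $\G$, uniformly in $\theta$.
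\end{remark}

\begin{remark}[normalization of the multipliers]
Stijven and Gilbert (2025, Appendix D.1) print the normalization $\mu/\tau^2=1$, which should read $\mu/\tau=1$. For example, Poisson weights with mean $2$ satisfy the printed condition, but by \eqref{eq:limits} they give the bootstrap covariance $\Omega/2$. Theorem \ref{thm:main} identifies the limit for all $\mu$ and $\tau$. It therefore contains the intended statement, as well as the printed one whenever that is true. The unit exponential weights in their analyses satisfy both normalizations.
\end{remark}

\section{Reweighting a Negligible Empirical Process}\label{sec:lemma}

\subsection{Standard Facts}

Beyond basic probability, the proof of Theorem \ref{thm:main} uses three facts. None of them concerns the bootstrap.
\begin{enumerate}
\item[(F1)] If $\F$ is $P_0$-Donsker, then $\|\GN\|_{\F}=O_P(1)$ and, for every $r_N\to0$,
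\[
\sup\{\|\GN(f-f')\| : f,f'\in\F,\ P_0\|f-f'\|^2\le r_N\}=o_P(1).
\]
This is the tightness part of the Donsker property (van der Vaart and Wellner, 1996, Section 2.1.2).
\item[(F2)] The outer probability of $\{X>c\}$ is $P(X^*>c)$. If $X$ depends on only some coordinates of the product space, then $X^*$ may be computed on those coordinates alone (van der Vaart and Wellner, 1996, Section 1.2).
\item[(F3)] For each $N$, let $\xi_{N1},\dots,\xi_{NN}$ be independent centered random vectors. If $\sum_i\operatorname{Var}\xi_{Ni}\to\Gamma$ and $\sum_i E\|\xi_{Ni}\|^2 1\{\|\xi_{Ni}\|>\epsilon\}\to0$ for every $\epsilon>0$, then $\sum_i\xi_{Ni}\overset{d}{\to}\mathcal N(0,\Gamma)$. This is the Lindeberg--Feller theorem (van der Vaart, 1998, Proposition 2.27).
\end{enumerate}

\subsection{The Reweighting Lemma}

The argument starts from an identity that holds for all real weights and all vectors $x_i$:
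\begin{equation}\label{eq:layers}
\sum_{i=1}^N W_i x_i=\int_0^\infty\Bigl(\sum_{i:\,W_i>t}x_i-\sum_{i:\,W_i<-t}x_i\Bigr)dt.
\end{equation}
Take $x_i=f(O_i)-P_0f$. Given the weights, each inner sum is an unweighted centered sum over an i.i.d.\ sample of size at most $N$. Dependence among the weights plays no role, so multinomial weights need no separate treatment.

\begin{lemma}\label{lem:reweight}
Let either $a=1$ and $\F$ be strong $P_0$-Glivenko--Cantelli, or $a=1/2$ and $\|\GN\|_{\F}=O_P(1)$. For each $N$, let $W_1,\dots,W_N$ be any weights independent of the data. Suppose that there is a nonincreasing $\kappa:[0,\infty)\to[0,1]$, not depending on $N$ or $i$, with
\begin{equation}\label{eq:tail}
P(|W_i|>t)\le\kappa(t)\qquad\text{and}\qquad\int_0^\infty\kappa(t)^{1/2}\,dt<\infty.
\end{equation}
Then, for any non-random classes $\F_N\subset\F$,
\[
\Bigl\|\sum_{i=1}^N(\delta_{O_i}-P_0)\Bigr\|_{\F_N}=o_P(N^a)
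\quad\Longrightarrow\quad
\Bigl\|\sum_{i=1}^N W_i(\delta_{O_i}-P_0)\Bigr\|_{\F_N}=o_P(N^a).
\]
\end{lemma}

The case $a=1$ gives consistency, and the case $a=1/2$ gives the expansions \eqref{eq:expansions}.

\begin{remark}[origin of the ideas]\label{rem:credit}
Splitting weights into level sets is the classical idea behind multiplier inequalities (Ledoux and Talagrand, 1991, Chapter 10). Han and Wellner (2019, Theorem 1 and Section 2.3.2) prove a tail-integral inequality that allows dependent weights, and they deduce equicontinuity by dominated convergence, as we do. Their argument uses symmetrized sums and least concave majorants, and it quotes the integrability of Donsker processes (van der Vaart and Wellner, 1996, Lemma 2.3.11). We need neither device, and we prove the required integrability in Lemma \ref{lem:ui} by a variant of the classical blocking argument. The mean value step in the proof of Theorem \ref{thm:main} is that of Stijven and Gilbert (2025). The use of (F3) is the textbook argument for a bootstrapped mean (van der Vaart, 1998, Theorem 23.4; van der Vaart and Wellner, 1996, Lemma 2.9.5).
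\end{remark}

\section{Application to Trial-Level Surrogacy}\label{sec:application}

In a meta-analysis, one observation is a trial with $n$ participants, and $\G$ is a class of bounded candidate indices with the supremum metric. Each trial supplies estimated treatment effects $\hat\alpha^g$ on the index $g$ and $\hat\beta$ on the clinical endpoint, with estimated covariance matrix $n^{-1}\hat\Sigma^g$. Define
\begin{align*}
v^g &:= \bigl(\hat\alpha^g,\ \hat\beta,\ (\hat\alpha^g)^2-n^{-1}\hat\Sigma^g_{11},\ \hat\beta^2-n^{-1}\hat\Sigma^g_{22},\ \hat\alpha^g\hat\beta-n^{-1}\hat\Sigma^g_{12}\bigr)^\top,\\
H(u) &:= (u_1,\ u_2,\ u_3-u_1^2,\ u_4-u_2^2,\ u_5-u_1u_2)^\top.
\end{align*}
The parameter of Stijven and Gilbert (2025, Section 3.1) is $\Psi^g(P):=H(Pv^g)$. It collects the mean treatment effects and their between-trial covariances, corrected for sampling error. Its plug-in estimator is $\hat\Psi_N := H(\PN v^{g_N})$. The bootstrap version is $\tilde\Psi_N := H(\PB v^{g_N}/\bar W)$, defined arbitrarily if $\bar W=0$.

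Their Appendix D.2 lists six sufficient conditions, (a)--(f), for valid inference. The following corollary keeps their labels and needs only three. It dispenses with the bounded parameter set (b) and the Lipschitz conditions (e) and (f).

\begin{corollary}\label{cor:ma}
Assume the following.
\begin{enumerate}
\item[(a)] $g_N\in\G$ with probability tending to one, and $\|g_N-g^*\|_\infty=o_P(1)$ for some $g^*\in\G$.
\item[(c)] As $g$ ranges over $\G$, each of $\hat\alpha^g$, $\hat\beta$, and the entries of $\hat\Sigma^g$ forms a uniformly bounded $P_0$-Donsker class.
\item[(d)] For $P_0$-almost every trial, $g\mapsto(\hat\alpha^g,\hat\Sigma^g)$ is continuous at $g^*$.
\end{enumerate}
Let $\psi := \dot H(P_0v^{g^*})(v^{g^*}-P_0v^{g^*})$ and $Z\sim\mathcal N(0,P_0\psi\psi^\top)$. Then
\[
N^{1/2}\{\hat\Psi_N-\Psi^{g_N}(P_0)\}\overset{d}{\to}Z
\qquad\text{and}\qquad
N^{1/2}(\tilde\Psi_N-\hat\Psi_N)\bootto\frac{\tau}{\mu}\,Z.
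\]
\end{corollary}

\section{Conclusions and Discussion}\label{sec:discussion}

The bootstrap Donsker theorems describe the limit law of an entire process, which is more than Theorem \ref{thm:main} requires. The function class enters only through remainder terms, and these need only be negligible under the joint law of the data and the weights. To show this, it is easiest to fix the weights, because the data then remain i.i.d. A conditional limit law is needed for the single function $\psi$, and there it is easiest to fix the data.

The proof still relies on the Donsker condition (iii), so it does not enlarge the set of admissible surrogate index estimators. The result also remains asymptotic in the number of trials, which is often small.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Cheng, G., \& Huang, J. Z. (2010). Bootstrap consistency for general semiparametric M-estimation. \textit{Annals of Statistics, 38}, 2884--2915.
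\item Gin\'e, E., \& Zinn, J. (1990). Bootstrapping general empirical measures. \textit{Annals of Probability, 18}, 851--869.
\item Han, Q., \& Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \textit{Annals of Statistics, 47}, 2286--2319. Numbering follows arXiv:1706.02410.
\item Hubbard, A. E., Kherad-Pajouh, S., \& van der Laan, M. J. (2016). Statistical inference for data adaptive target parameters. \textit{International Journal of Biostatistics, 12}, 3--19.
\item Kosorok, M. R. (2008). \textit{Introduction to empirical processes and semiparametric inference}. Springer.
\item Ledoux, M., \& Talagrand, M. (1991). \textit{Probability in Banach spaces}. Springer.
\item Lin, Z., \& Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.
\item Portier, F. (2015). Efficiency of Z-estimators indexed by the objective functions. arXiv:1509.04413.
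\item Pr\ae stgaard, J., \& Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. \textit{Annals of Probability, 21}, 2053--2086.
\item Stijven, F., \& Gilbert, P. B. (2025). Evaluation of surrogate endpoints based on meta-analysis with surrogate indices. arXiv:2509.01737. Numbering follows the version of 27 July 2026.
\item Tang, Z., \& Westling, T. (2024). Consistency of the bootstrap for asymptotically linear estimators based on machine learning. arXiv:2404.03064.
\item van der Vaart, A. W. (1998). \textit{Asymptotic statistics}. Cambridge University Press.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). \textit{Weak convergence and empirical processes}. Springer.
\item Wellner, J. A., \& Zhan, Y. (1996). \textit{Bootstrapping Z-estimators}. Technical report, Department of Statistics, University of Washington.
\end{list}

\appendix
\section{Proofs}\label{app:proofs}

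\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Parts 1 and 2, $\theta_N$ stands either for $\tilde\theta_N$ with the bootstrap weights, or for $\hat\theta_N$ with $W_i=\mu=1$. In every case $\bar W=\mu+o_P(1)$, $EW_i^2$ is bounded, and \eqref{eq:tail} holds. For multinomial weights, the last two claims follow from $Ee^{W_i}=\{1+(e-1)/N\}^N\le e^2$.

We work on the event $g_N\in\G$. With $R_N := N^{-1}\sum_i W_i(\delta_{O_i}-P_0)$, condition (v) reads
\begin{equation}\label{eq:ee}
\bar W\,\Phi^{g_N}(\theta_N)=-R_N\phi^{g_N}_{\theta_N}+o_P(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Part 1: Consistency.}
Apply Lemma \ref{lem:reweight} with $a=1$ and with $\F_N=\F$ the class in (ii). The right-hand side of \eqref{eq:ee} is then $o_P(1)$, so $\Phi^{g_N}(\theta_N)=o_P(1)$. Also $\Phi^{g_N}(\theta_0^{g_N})=0$. By (vi), both $\Phi^{g^*}(\theta_N)$ and $\Phi^{g^*}(\theta_0^{g_N})$ are $o_P(1)$. By (i), $\|\Phi^{g^*}\|$ is bounded away from zero outside each neighborhood of $\theta_0$. Hence $\theta_N$ and $\theta_0^{g_N}$ both converge to $\theta_0$ in probability.

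\medskip\noindent\textbf{Part 2: Linearization.}
Choose non-random $\eta_N\downarrow0$ so slowly that, with probability tending to one, both $(\theta_N,g_N)$ and $(\theta_0^{g_N},g_N)$ lie in
\[
B_N := \{(\theta,g)\in\R^p\times\G : \|\theta-\theta_0\|+d(g,g^*)\le\eta_N\}.
\]
For large $N$, we have $B_N\subset\Theta\times\G$ and $\eta_N<\min(\delta_1,\delta_2)$. Let $\F$ be the class in (iii) with $\phi_0$ subtracted from each member, and let $\F_N := \{\phi^g_\theta-\phi_0:(\theta,g)\in B_N\}$. By (iii) and (F1), $\|\GN\|_{\F}=O_P(1)$ and $\|\GN\|_{\F_N}=o_P(1)$. Lemma \ref{lem:reweight} with $a=1/2$ therefore lets us replace $\phi^{g_N}_{\theta_N}$ by $\phi_0$ in \eqref{eq:ee}.

Next, apply the mean value theorem to each coordinate of $\Phi^{g_N}$. It gives $\Phi^{g_N}(\theta_N)=A_N(\theta_N-\theta_0^{g_N})$, where each row of $A_N$ is the corresponding row of $\dot\Phi$ at a point of $B_N$. By (iv), $A_N=A+o_P(1)$. Thus \eqref{eq:ee} becomes
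\[
\{\mu A+o_P(1)\}\,N^{1/2}(\theta_N-\theta_0^{g_N})=-N^{-1/2}\sum_{i=1}^N W_i\phi_0(O_i)+o_P(1).
\]
Since $P_0\phi_0=0$, the leading term on the right has second moment $EW_1^2\,P_0\|\phi_0\|^2$ and is $O_P(1)$. Inverting the matrix on the left proves both lines of \eqref{eq:expansions}.

\medskip\noindent\textbf{Part 3: Limit Distributions.}
The first limit in \eqref{eq:limits} follows from \eqref{eq:expansions} and the central limit theorem. Subtracting the two expansions gives
\[
T_N := N^{1/2}(\tilde\theta_N-\hat\theta_N)=L_N+o_P(1),
\qquad
L_N := N^{-1/2}\sum_{i=1}^N V_i\,\psi(O_i),
\]
where $V_i := W_i/\mu-1$. By the strong law, almost every data sequence satisfies $\PN\psi\to0$ and $\PN\psi\psi^\top\to\Omega$. The latter implies $\|\psi(O_N)\|^2/N\to0$, and hence $b_N := N^{-1/2}\max_{i\le N}\|\psi(O_i)\|\to0$. Fix such a sequence.
\begin{itemize}
\item For multipliers, the summands of $L_N$ are independent and centered, with total covariance $(\tau/\mu)^2\,\PN\psi\psi^\top$. The Lindeberg sum is at most $\PN\|\psi\|^2\,E[V_1^2\,1\{b_N|V_1|>\epsilon\}]\to0$.
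\item For multinomial weights, $L_N$ is distributed as a sum of $N$ independent copies of $N^{-1/2}\{\psi(O')-\PN\psi\}$ with $O'\sim\PN$. These are centered, with total covariance $\PN\psi\psi^\top-(\PN\psi)(\PN\psi)^\top$. They are bounded by $2b_N$, so the Lindeberg sum is eventually zero.
\end{itemize}
By (F3), $L_N$ converges in distribution to $(\tau/\mu)Z$ for almost every data sequence. Equivalently, the bounded Lipschitz distance between the two laws, a measurable function of the data, tends to zero almost surely.

Finally, let $\Delta_N := \{\min(\|T_N-L_N\|,2)\}^*$. For every $h\in\operatorname{BL}_1$, the map $h(T_N)$ lies between the measurable functions $h(L_N)\pm\Delta_N$. Bounded convergence gives $E\Delta_N\to0$, so $E_W\Delta_N=o_P(1)$ by Markov's inequality. Both requirements in \eqref{eq:def} therefore pass from $L_N$ to $T_N$.
\end{proof}

For a finite index set $I$ and a class $\mathcal H$, we write
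\[
M_I(\mathcal H) := \Bigl\|\sum_{i\in I}(\delta_{O_i}-P_0)\Bigr\|_{\mathcal H}^*,
\qquad M_\emptyset(\mathcal H) := 0.
\]
By (F2), this is a function of $(O_i)_{i\in I}$, and its law depends on $I$ only through $|I|$.

\begin{proof}[Proof of Lemma \ref{lem:reweight}]
Put $e_N(m) := EM_{[m]}(\F_N)$ and $\epsilon_N := N^{-a}e_N(N)$. We have $M_{[m]}(\F_N)\le M_{[m]}(\F)$ almost surely, and $m^{-a}M_{[m]}(\F)$ is uniformly integrable by Lemma \ref{lem:ui}. Hence $e_N(m)\le Cm^a$ for a constant $C$, and the assumed convergence in probability gives $\epsilon_N\to0$.

Furthermore, $e_N(m)\le e_N(N)$ for $m\le N$. Indeed, the summands are centered, so Jensen's inequality shows that the integral of $M_{[N]}(\F_N)$ over $O_{m+1},\dots,O_N$ is a measurable majorant of $\|\sum_{i\le m}(\delta_{O_i}-P_0)\|_{\F_N}$.

Let $I_\pm(t) := \{i\le N:\pm W_i>t\}$, so that $E|I_\pm(t)|\le N\kappa(t)$. By \eqref{eq:layers},
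\[
\Bigl\|\sum_{i=1}^N W_i(\delta_{O_i}-P_0)\Bigr\|_{\F_N}\le U_N := \sum_{\pm}\int_0^\infty M_{I_\pm(t)}(\F_N)\,dt.
\]
The integrand is jointly measurable in $t$, the weights, and the data, because $[N]$ has finitely many subsets. Therefore,
\begin{align*}
N^{-a}EU_N &= \sum_\pm\int_0^\infty N^{-a}\,E\,e_N(|I_\pm(t)|)\,dt &&\text{(weights independent of data)}\\
&\le 2\int_0^\infty\min\{\epsilon_N,\ C\kappa(t)^a\}\,dt &&\text{(bounds on $e_N$; concavity of $x^a$).}
\end{align*}
Since $\kappa^a\le\kappa^{1/2}$ is integrable, this tends to zero by dominated convergence. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ma}]
We apply Theorem \ref{thm:main} to $\phi^g_\theta := v^g-\theta$ on $\Theta := \R^5$. Conditions (i) and (iv) are immediate, with $\theta_0^g=P_0v^g$ and $A=-I_5$. Condition (v) holds for $\hat\theta_N=\PN v^{g_N}$ and $\tilde\theta_N=\PB v^{g_N}/\bar W$.

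Sums and products of uniformly bounded Donsker classes are Donsker, and Donsker classes are strong Glivenko--Cantelli (van der Vaart and Wellner, 1996, Examples 2.10.7--2.10.8 and Section 2.1). By (c), $\{v^g:g\in\G\}$ thus has both properties, and subtracting $\theta$ leaves the empirical process unchanged. By (d) and bounded convergence, $P_0\|v^g-v^{g^*}\|^2\to0$ as $g\to g^*$. This verifies (ii), (iii), and (vi).

By Part 1, the points $\hat\theta_N$, $\tilde\theta_N$, and $\theta_0^{g_N}$ converge in probability to $P_0v^{g^*}$. As $H$ is continuously differentiable, the mean value theorem turns \eqref{eq:expansions} into the same expansions for $\hat\Psi_N$ and $\tilde\Psi_N$ around $\Psi^{g_N}(P_0)$, with the stated $\psi$. Part 3 applies to any centered square-integrable $\psi$ and gives both limits.
\end{proof}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:ui}
For $a$ and $\F$ as in Lemma \ref{lem:reweight}, the sequence $m^{-a}M_{[m]}(\F)$, $m\ge1$, is uniformly integrable.
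\end{lemma}

\begin{proof}
Abbreviate $M_I := M_I(\F)$. For $J\subset I$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
M_J\le M_I+M_{I\setminus J}\quad\text{almost surely.}
\end{equation}

\textit{Case $a=1$.} By \eqref{eq:triangle}, $M_{\{m\}}\le M_{[m]}+M_{[m-1]}=o(m)$ almost surely. The $M_{\{m\}}$ are i.i.d., so the second Borel--Cantelli lemma gives $\sum_m P(M_{\{1\}}>m)<\infty$, that is, $EM_{\{1\}}<\infty$. Now $m^{-1}M_{[m]}\le m^{-1}\sum_{i\le m}M_{\{i\}}$ almost surely, and averages of i.i.d.\ integrable variables are uniformly integrable.

\textit{Case $a=1/2$.} Choose $K>0$ and an integer $m_0 \geq 1$ such that $P(M_{[r]}>Kr^{1/2})\le1/8$ for all $r\ge m_0$. Fix integers $m\ge1$ and $k>m_0$, put $r := km$, and split $[r]$ into blocks $J_1,\dots,J_k$ of size $m$. Call a block $J$ \textit{large} if $M_J>2Kr^{1/2}$, and let $q$ be the probability that a given block is large.

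Let $D_j$ be the event that $J_j$ is the first large block and $M_{[r]\setminus J_j}\le Kr^{1/2}$. These events are disjoint, and by \eqref{eq:triangle} each forces $M_{[r]}>Kr^{1/2}$. Hence $\sum_j P(D_j)\le1/8$. Apart from $J_j$ being large, the requirements in $D_j$ involve only the $r-m\ge m_0$ observations outside $J_j$. Independence and a union bound give
\[
P(D_j)\ge q\,\{1-(j-1)q-1/8\}.
\]
Suppose that $kq\ge1/2$, and let $l\le k$ be the least integer with $lq\ge1/2$. Then $(j-1)q<1/2$ for all $j\le l$, so $\sum_{j\le l}P(D_j)\ge 3lq/8\ge3/16$, a contradiction. Therefore,
\[
P\bigl(m^{-1/2}M_{[m]}>2Kk^{1/2}\bigr)=q<\frac{1}{2k}\qquad\text{for all } m\ge1 \text{ and } k>m_0.
\]
Thus $P(m^{-1/2}M_{[m]}>x)=O(x^{-2})$ as $x\to\infty$, uniformly in $m$, which implies uniform integrability.
\end{proof}

\end{document}
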